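\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EndProof}{\hfill$\square$\medskip}

\begin{document}
\title{The Zeroth-Order Complexity of Smooth Saddle-Point Problems on High-Dimensional Euclidean Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zeroth-Order Complexity of Smooth Saddle-Point Problems}
\institute{}
\maketitle

\begin{abstract}
We ask how many exact function values are needed to reach duality gap $\varepsilon$ in a saddle-point problem. The objective is convex-concave and $L$-smooth on the whole space and may be evaluated anywhere. The two variables lie in Euclidean balls of radius $R$ and dimensions $m\le n$. With $\kappa=LR^2/\varepsilon$, the known bounds in high dimension are $O(n\kappa)$ and $\Omega(n\sqrt\kappa)$. We give a randomized method that uses $m\kappa+n\sqrt\kappa$ values, up to a factor $\kappa^{\gamma}$ for any fixed $\gamma>0$ and up to logarithms. Thus the rate $1/\varepsilon$ is multiplied only by the smaller dimension, even when the coupling is nonlinear. We also prove that every randomized method needs $\Omega(m\kappa)$ values on bilinear problems when $\kappa$ is large and $m\ge\kappa^{16}$. In this regime the complexity is therefore $m\kappa+n\sqrt\kappa$, up to the factors above. For strongly-convex-strongly-concave problems with condition numbers $\kappa_x,\kappa_y$ and an unconstrained $n$-dimensional block, we obtain the upper bound $m\sqrt{\kappa_x\kappa_y}+n\sqrt{\kappa_y}$, up to factors of the same kind.
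\end{abstract}

\section{Introduction}

The gradient complexity of smooth convex-concave saddle-point problems is well understood. Put $\kappa=LR^2/\varepsilon$, where $L$ is the smoothness constant and $R$ is the radius of the feasible sets. Mirror-Prox reaches duality gap $\varepsilon$ with $O(\kappa)$ gradients \cite{nem}, and deterministic first-order methods cannot do better in high dimension \cite{ouyang}. In black-box attacks and in games defined by a simulator, only values of the objective are available. This leads to zeroth-order methods \cite{ns,bsg}.

Sadiev, Beznosikov, Dvurechensky and Gasnikov \cite{sadiev} developed such methods for smooth saddle-point problems. When the variables have dimensions $m$ and $n$, their extragradient method uses $O((m+n)\kappa)$ values. It reconstructs the whole gradient at every step, and they point out that random directions do not combine well with the extra step. They also introduced $1/2$-order methods, which use only $O(m\kappa)$ values but require a gradient oracle for the $n$-dimensional variable.

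Dorn et al.\ \cite{dorn} recently proved lower bounds for exact function values. In high dimension their bounds have order $(m+n)\sqrt\kappa$. The general upper bound they compare with is still that of \cite{sadiev}, and they leave open how the complexity depends on the coupling and on the dimensions. We answer this question for high-dimensional Euclidean balls, up to subpolynomial factors. Neither of the two known bounds is tight in general.

\subsection{Our contribution and related works}

All our results concern exact function values and unrestricted query points. The objective is smooth and convex-concave on the whole space. Let $m\le n$. We write $\omega$ for a factor that is at most $\kappa^\gamma$ times a power of a logarithm of the problem parameters, for every fixed $\gamma>0$ (see Definition 2).

The first part of the paper gives a method that uses $\omega\,(m\kappa+n\sqrt\kappa)$ values. The small variable may lie in any convex compact set, and the large variable lies in a Euclidean ball. Up to $\omega$, this improves on \cite{sadiev} by a factor $\min\{n/m,\sqrt\kappa\}$. There are two regimes, again up to $\omega$.
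\begin{itemize}
\item If $n\le m\sqrt\kappa$, the method uses as few values as the $1/2$-order method of \cite{sadiev}, and it needs no gradients.
\item If $n\ge m\sqrt\kappa$, the whole problem costs as much as maximizing one smooth concave function of the large variable.
\end{itemize}
The second part proves the lower bound $\Omega(m\kappa)$ for randomized methods when $\kappa$ is large and $m\ge\kappa^{16}$. It holds for bilinear problems, where the previous bound was $\Omega(m\sqrt\kappa)$ \cite[Theorem 5.1]{dorn}. Together with the bound $\Omega(n\sqrt\kappa)$ of \cite{dorn}, it shows that both terms are necessary in this regime. Table~\ref{tab} compares the results.

\begin{table}[h!]
\centering\small
\renewcommand{\arraystretch}{1.4}\setlength{\tabcolsep}{5pt}
\begin{tabular}{cccc}
\hline
\textbf{Result}&\textbf{Order}&\textbf{Assumptions}&\textbf{Function values}\\\hline
\cite{sadiev}&0th&SC-SC, Cst-Cst&$\tilde O(n\max\{\kappa_x,\kappa_y\})$\\\hline
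\textbf{Theorem \ref{t1}}&0th&SC-SC, Cst-UCst&$\omega\,(m\sqrt{\kappa_x\kappa_y}+n\sqrt{\kappa_y})$\\\hline
\cite{sadiev}&0th&C-C, Cst-Cst&$O(n\kappa)$\\\hline
\cite{sadiev}&$1/2$&C-C, Cst-Cst&$O(m\kappa)$, plus $O(\kappa)$ gradients\\\hline
\textbf{Theorem \ref{t2}}&0th&C-C, Cst-Ball&$\omega\,(m\kappa+n\sqrt\kappa)$\\\hline
\cite{dorn}&0th&C-C, Ball-Ball, $n\ge\sqrt\kappa$&$\Omega(n\sqrt\kappa)$\\\hline
\textbf{Theorem \ref{t3}}&0th&C-C, Ball-Ball, $m\ge\kappa^{16}$&$\Omega(m\kappa)$\\\hline
\end{tabular}
\medskip
\caption{Bounds for smooth problems with exact values in the Euclidean setup, for $m\le n$. C-C means convex-concave, and SC-SC means strongly-convex-strongly-concave with condition numbers $\kappa_x,\kappa_y$. A feasible set is convex and compact (Cst), a Euclidean ball (Ball), or the whole space (UCst).}
\label{tab}
\end{table}

Unequal dimensions have been exploited before by cutting planes in the small variable \cite{gladin,fomin}. The method of \cite{fomin} uses $\tilde O(m+\sqrt{m\kappa_y})$ gradients in the large variable, and each of them would cost $n+1$ values. Our bound amounts to $\omega\sqrt{\kappa_y}$ such gradients plus a term free of $n$. For least squares, the large dimension can be separated from the iteration count by sketching and preconditioning \cite{rt}. Zeroth-order methods can also profit from a decaying Hessian spectrum \cite{yue}. Here, however, the mixed Hessian may change arbitrarily from point to point.

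We use several known ideas. The outer loop is an accelerated proximal point method, as in \cite{catalyst,ljj}, and the basic step is the method of similar triangles \cite{gn}. The tree of estimates is modelled on tree aggregation in differential privacy \cite{dwork}, and the use of hints comes from optimistic online learning \cite{rs}. Randomized signs are familiar from local privacy \cite{djw}. Lemma~\ref{l1}(i) is a simple dimension-free central limit estimate in $\chi^2$ distance, cf.\ \cite{bcg}. Random matrices are used for query lower bounds in \cite{bhsw,dorn}. Like \cite{dorn}, we bound the norm of an inverse through a trace identity. The matrix that we invert is different, and is suggested by the Ihara--Bass formula \cite{bass}.

\section{Problem setup and assumptions}

We study the problem
\begin{equation}\label{SP}
\min_{x\in\X}\max_{y\in\Y}f(x,y),\qquad \X\subset\R^m,\quad\Y\subset\R^n.
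\end{equation}
From now on $m$ and $n$ are arbitrary. The duality gap of a feasible pair is
\[
\varepsilon_{sad}(\hat x,\hat y)=\max_{y\in\Y}f(\hat x,y)-\min_{x\in\X}f(x,\hat y).
\]
A method may ask for the exact value of $f$ at any point of $\R^m\times\R^n$. Its queries and its output are measurable functions of a random seed and of the earlier answers. Its complexity is the largest number of queries over all runs. We build two oracles from function values.

\textbf{Full coordinates oracle.} Forward differences with step $\tau$ approximate $\nabla_xf$ with $m+1$ values and $\nabla_yf$ with $n+1$ values. For an $L$-smooth $f$ the error is at most $L\tau\sqrt{m+n}$. Hence any prescribed accuracy is available at this cost.

\textbf{Gaussian sign oracle.} Fix a large integer $B$. Let $W:\R^n\to\R$, $w\in\R^n$ and $s,\eta\in(0,1]$. Put
\[
q(\zeta)=\tfrac12\big(W(w+\sqrt s\,\zeta)-W(w-\sqrt s\,\zeta)\big).
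\]
The oracle ${\tt Sign}(W,w,s,\eta)$ works as follows.
\begin{enumerate}
\item (Pilot.) Evaluate $|q|$ at $B^6$ independent standard Gaussian vectors. Let $a$ be one plus the largest value, let $k=\lceil10^4a^2\rceil$, and let $\bar q$ be $q$ clipped to $[-a,a]$.
\item Draw independent pairs $(\zeta_i,\epsilon_i)$, $i\le k$, with $\zeta_i$ standard Gaussian, $\epsilon_i\in\{-1,1\}$ and $\EE[\epsilon_i\mid\zeta_i]=\eta\,\bar q(\zeta_i)/\sqrt k$. Return $\xi=k^{-1/2}\sum_i\epsilon_i\zeta_i$.
\end{enumerate}

\section{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm or the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a random variable or vector, $\|U\|_{L_p}=(\EE\|U\|^p)^{1/p}$. We put $\|\nabla W\|_\infty=\sup_w\|\nabla W(w)\|$. The letter $\zeta$ always denotes a standard Gaussian vector in $\R^n$. The letter $C$ denotes absolute constants that may change from line to line. We also fix a large absolute constant $C_0$. The constants $C$ in Appendices A--C do not depend on $C_0$.

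\textbf{Definition 1.} For $W:\R^n\to\R$ and $s\ge0$, let $P_sW(w)$ and $S_s(W,w)$ be the mean and the standard deviation of $W(w+\sqrt s\,\zeta)$. Let
\[
g_s(W,w)=\sqrt s\,\nabla P_sW(w)=\EE\big[\zeta\,W(w+\sqrt s\,\zeta)\big].
\]

\textbf{Definition 2.} For $\kappa\ge1$ and $\Lambda\ge3$, let
\[
\omega(\kappa,\Lambda)=\Lambda^{C}\exp\big(C\sqrt{\log\kappa\cdot\log\Lambda}\big).
\]
For every $\gamma\in(0,1]$ we have $\omega(\kappa,\Lambda)\le\kappa^\gamma\Lambda^{O(1/\gamma)}$.

\textbf{Definition 3.} Let $\mu>0$ and $\alpha\in(0,1]$. An \emph{accelerated step} on a closed convex set, with projection $\Pi$, maps a pair $(x,z)$ of points of the set to $(x^+,z^+)$:
\begin{equation}\label{step}
\tilde x=\frac{x+\alpha z}{1+\alpha},\quad
z^+=\Pi\Big(\alpha\tilde x+(1-\alpha)z-\frac\alpha\mu d\Big),\quad
x^+=(1-\alpha)x+\alpha z^+.
\end{equation}
Here $d$ is an approximate gradient at $\tilde x$.

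The parameters in the following assumptions are known to the method.

\textbf{Assumption 1.} $\X$ is convex and compact, contains $0$, and lies in the ball of radius $R$ about $0$. Moreover, $\Y=\{y:\|y\|\le R\}$.

\textbf{Assumption 1(u).} $\X$ is as in Assumption 1, and $\Y=\R^n$.

\textbf{Assumption 2.} $f$ is convex-concave on $\R^m\times\R^n$.

\textbf{Assumption 2(s).} $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$ on $\R^m\times\R^n$. We put $\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$.

\textbf{Assumption 3.} $\nabla f$ is $L$-Lipschitz on $\R^m\times\R^n$, and $\|\nabla f(0,0)\|\le M$, where $M\ge LR$.

The sign oracle behaves like a smoothed gradient plus standard Gaussian noise. Its cost depends on the variance of $W$ and not on $n$. All proofs are in the appendices.

\begin{lemma}\label{l1}
Let $\nabla W$ be $1$-Lipschitz, $B\ge C_0$ and $S=S_s(W,w)$. Let $\xi={\tt Sign}(W,w,s,\eta)$ and $v=\EE[\xi\mid\mathrm{pilot}]$.
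\begin{itemize}
\item[(i)] For every outcome of the pilot, $\|v\|\le\min\{\eta S,\sqrt k\}$, and for every Borel set $A$,
\[
\PP(\xi-v\in A\mid\mathrm{pilot})\le2\sqrt{\PP(\zeta\in A)}.
\]
\item[(ii)] With probability at least $1-2e^{-B}$ we have $\|v-\eta g_s(W,w)\|\le\eta(S+1)/B$, and $W$ is evaluated at most $\frac12B^7(S^2+1)$ times.
\end{itemize}
\end{lemma}

\section{Zeroth-Order Methods}

We begin with the strongly-convex-strongly-concave case. An accelerated proximal point method reduces \eqref{SP} to about $\sqrt{\kappa_y}$ problems that are well conditioned in $y$. Each of them needs about $T=\sqrt{\kappa_x}$ accelerated steps in $x$. Recomputing the best response $y$ after every step would cost $nT$ values. We want to pay about $n+mT$.

To do so, we follow the best response only up to a Gaussian error. This error may be as long as the distance to the solution. It does little harm, because $x$ has only $m$ degrees of freedom with which to react to it. At this noise level, a short move of the best response can be learned from far fewer than $n$ values. A tree of time scales keeps the errors from accumulating.

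\subsection{Tracking the large block}

Consider a game with rounds $t=0,\dots,T-1$ and a starting point $x_0\in\X$. In round $t$, an opponent announces a hint $\tilde x_t\in\X$. The tracker then plays finitely many points $y\in\R^n$, and we denote by $f_t$ the average of $f(\cdot,y)$ over these points. The opponent then moves to $x_{t+1}\in\X$. The opponent may use all past information.

The tracker has a base point $\bar y$, a scale $\theta>0$, and positive integers $J,H,B$ with
\begin{equation}\label{par}
2^J\ge nLR^2/\theta,\qquad B\ge(C_0J)^{H+1},\qquad B^H\ge T.
\end{equation}
Put $c_h=(C_0J)^{-(h+1)}$, $\rho=B^{-1}\sqrt{\theta/(2L)}$ and
\[
W_{x,x'}(w)=\big(f(x',\bar y+\rho w)-f(x,\bar y+\rho w)\big)/\theta .
\]
The tracker is ${\tt Node}(\{0,\dots,T-1\},H,0,1)$ from Algorithm~\ref{alg1}. It plays $J^{H+1}\le B$ points in each round. Every node uses $J$ noise levels, because the variance of $W_{x,x'}$ may come from oscillations on any length scale.

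\begin{algorithm}[ht]
\caption{${\tt Node}(I,h,w,s)$}\label{alg1}
\begin{algorithmic}
\State {\bf Input:} an interval $I$ of at most $B^h$ rounds, height $h$, centre $w$, variance $s$.
\For{branches $i=1,\dots,J$ in parallel}
\State Set $r=2^{-i}s$ and $w_i=w+\sqrt{s-r}\,\zeta$ with a fresh $\zeta$.
\If{$h=0$, so that $I=\{t\}$,}
\State $\xi={\tt Sign}(W_{x_t,\tilde x_t},w_i,r,1)$. Play $y=\bar y+\rho(w_i+\sqrt r\,\xi)$.
\Else
\State Cut $I$ into intervals $I_1,\dots,I_b$ of length $B^{h-1}$ (the last may be shorter).
\For{$j=1,\dots,b$, in the first round $t_j$ of $I_j$,}
\State $\xi={\tt Sign}(W_{x_{t_1},x_{t_j}},w_i,r,c_{h-1}/256)$.
\State Run ${\tt Node}(I_j,h-1,w_i+\sqrt{r/2}\,\xi,r/2)$.
\EndFor
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l2}
Let Assumptions 1(u), 3 and conditions \eqref{par} hold. Let $Q_t$ be the number of values of $f$ used by the tracker before round $t$. Against any opponent, the following holds with probability at least $1-e^{-B/2}$. For all $t\le T$,
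\begin{multline}\label{gain}
\sum_{l<t}\Big[f_l(x_{l+1})-f_l(x_l)+\frac L2\|x_{l+1}-\tilde x_l\|^2\Big]\ge f(x_t,\bar y)-f(x_0,\bar y)\\
+\frac{\|\nabla_yf(x_t,\bar y)-\nabla_yf(x_0,\bar y)\|^2}{4B^3L}+\frac{\theta Q_t}{B^{10}}-\theta B^2(n+mT).
\end{multline}
Moreover, every point $y$ played in a round $t<T$ satisfies
\begin{equation}\label{rad}
L\|y-\bar y\|^2\le\theta(n+m+Q_{t+1}).
\end{equation}
\end{lemma}

\textbf{Remark.} The query count enters \eqref{gain} with a positive sign: the tracker spends values only when it gains in proportion. When the opponent takes accelerated steps, the left side is bounded from above. This single inequality will therefore control both the error and the cost.

\subsection{The accelerated method}

Let $\lambda=8B^3L$. For a proximal centre $y_0$, define
\[
\Psi(x,y)=f(x,y)-\frac\lambda2\|y-y_0\|^2,\qquad\phi(x)=\max_{y\in\R^n}\Psi(x,y).
\]
Let $(x^\circ,y^\circ)$ be the saddle point of $\Psi$ on $\X\times\R^n$. We measure progress by
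\[
\Phi(x,z)=\phi(x)-\phi(x^\circ)+\frac{\mu_x}2\|z-x^\circ\|^2.
\]

\begin{algorithm}[ht]
\caption{${\tt Epoch}(x_0,z_0,\Delta)$}\label{alg2}
\begin{algorithmic}
\State {\bf Input:} $x_0,z_0\in\X$ and a positive number $\Delta\ge\Phi(x_0,z_0)$.
\State Set $T=\lceil\sqrt{\kappa_x}\rceil$, $\beta=B^{-14}$, $\alpha=\beta/T$, $\theta=\Delta/\big(16B^{16}(n+mT)\big)$.
\State Find $\bar y$ with $\|\nabla_y\Psi(x_0,\bar y)\|^2\le\lambda\theta$, using the Full coordinates oracle.
\State Start the tracker with base point $\bar y$ and scale $\theta$.
\For{$t=0,\dots,T-1$}
\State Give the hint $\tilde x_t=(x_t+\alpha z_t)/(1+\alpha)$ to the tracker and obtain $f_t$.
\State Compute $d$ with $\|d-\nabla f_t(\tilde x_t)\|\le\theta/(2R)$ by the Full coordinates oracle.
\State Obtain $(x_{t+1},z_{t+1})$ by the step \eqref{step} on $\X$ with $\mu=\mu_x$.
\EndFor
\State {\bf Output:} the average of $(x_t,z_t)$, $0\le t\le T$, with weights $\propto 1+\alpha(T-t)$.
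\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l3}
Let Assumptions 1(u), 2(s), 3 and conditions \eqref{par} hold. With probability at least $1-e^{-B/2}$, the output of Algorithm~\ref{alg2} satisfies $\Phi\le(1-\beta/4)\Delta$, and the tracker uses at most $64B^{26}(n+mT)$ values.
\end{lemma}

Repeated epochs give $y^\circ$ to high accuracy. The vector $\lambda(y_0-y^\circ)$ is the gradient of a Moreau envelope of the dual problem. The complete method takes accelerated steps on this envelope.

\begin{theorem}\label{t1}
Let Assumptions 1(u), 2(s) and 3 hold, and let $(x^*,y^*)$ be the saddle point. Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=3+\log\frac{mn\kappa_x\kappa_yM}{LR\varepsilon\delta}$. There is a method that uses at most
\[
\omega(\kappa_x,\Lambda)\,\big(m\sqrt{\kappa_x\kappa_y}+n\sqrt{\kappa_y}\big)
\]
function values and, with probability at least $1-\delta$, returns a feasible pair at distance at most $\varepsilon R$ from $(x^*,y^*)$.
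\end{theorem}

In the convex-concave case we regularize and search for the Lagrange multiplier of the ball constraint.

\begin{theorem}\label{t2}
Let Assumptions 1, 2 and 3 hold. Let $\kappa=LR^2/\varepsilon\ge1$, $\delta\in(0,1)$ and $\Lambda=3+\log\frac{mn\kappa M}{LR\delta}$. There is a method that uses at most
\[
\omega(\kappa,\Lambda)\left(m\,\frac{LR^2}\varepsilon+n\sqrt{\frac{LR^2}\varepsilon}\right)
\]
function values and, with probability at least $1-\delta$, returns a feasible pair with $\varepsilon_{sad}\le\varepsilon$.
\end{theorem}

\textbf{Remark.} The absolute constants in $\omega$ are very large, and we make no claim about practical performance. The method may query $f$ well outside $\Y$, which is why Assumptions 2 and 3 are global.

\section{Lower Bounds}

In this section $\X$ and $\Y$ are both balls of radius $R$ about $0$, and $\kappa=LR^2/\varepsilon$.

\begin{theorem}\label{t3}
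There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $\min\{m,n\}\ge\kappa^{16}$. Suppose that a randomized method returns a feasible pair with $\varepsilon_{sad}\le\varepsilon$, with probability at least $2/3$, for every function
\[
f(x,y)=\la y,Ax-b\ra,\qquad\|A\|\le L,\quad\|b\|\le LR.
\]
Then its complexity is at least $c\min\{m,n\}\,\kappa$.
\end{theorem}

The hard matrix is Gaussian. A pair with a small gap contains an approximate null vector of $A$, and each function value is one linear measurement of $A$. We show that finding such a vector takes many measurements.

Dorn et al.\ \cite[Theorem 2.1]{dorn} consider $L$-smooth convex functions on $\R^n$ with a minimizer in the ball of radius $R$. For $\kappa\ge32$, they prove that reaching accuracy $\varepsilon$ with probability $2/3$ takes at least $n\min\{n,\sqrt\kappa\}/4096$ values. Apply this to an objective that depends only on the larger variable, and apply Theorem~\ref{t2} after exchanging the players if $m>n$. We obtain the following.

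\begin{corollary}
Let $\kappa\ge\max\{\kappa_0,32\}$ and $\min\{m,n\}\ge\kappa^{16}$. Consider problem \eqref{SP} on two balls of radius $R$, under Assumptions 2 and 3 with $M=LR$. The optimal complexity $N^*$ of reaching $\varepsilon_{sad}\le\varepsilon$ with probability $2/3$ satisfies
\[
\frac1C\le\frac{N^*}{\min\{m,n\}\,\kappa+\max\{m,n\}\sqrt\kappa}\le\omega\big(\kappa,\,3+\log(3mn\kappa)\big).
\]
\end{corollary}

\textbf{Remark.} If $m$ and $n$ are of the same order and at least $\kappa^{16}$, Theorem~\ref{t3} shows that the Full coordinates extragradient method of \cite{sadiev} is optimal up to a constant.

\section{Conclusion}

We determined the exact-value complexity of smooth convex-concave problems on high-dimensional Euclidean balls, up to the factor $\omega$. The smaller dimension multiplies the saddle-point rate $1/\varepsilon$, and the larger one multiplies the minimization rate $1/\sqrt\varepsilon$.

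Several questions remain. We do not know whether the upper bound holds for a general convex set $\Y$, or with feasible queries only. We have not treated the stochastic and adversarial noise allowed in \cite{sadiev}. It would also be of interest to replace $\omega$ by a polylogarithm and to weaken the condition $\min\{m,n\}\ge\kappa^{16}$.

\appendix

\section{General facts and technical lemmas}

We use two standard facts about a $1$-Lipschitz function $F$ \cite{blm}. The Poincar\'e inequality gives $\mathrm{Var}\,F(\zeta)\le1$. Gaussian concentration gives $\PP(|F(\zeta)-\EE F(\zeta)|>a)\le2e^{-a^2/2}$.

\begin{lemma}\label{lstep}
Let $F$ be $\mu$-strongly convex and $L$-smooth, and let $\alpha^2\le\mu/(2L)$. For every point $x^\circ$ of the feasible set, the step \eqref{step} satisfies
\begin{multline*}
F(x^+)+\frac\mu2\|z^+-x^\circ\|^2+\frac L2\|x^+-\tilde x\|^2\\
\le(1-\alpha)\Big(F(x)+\frac\mu2\|z-x^\circ\|^2\Big)+\alpha F(x^\circ)+\alpha\|d-\nabla F(\tilde x)\|\,\|z^+-x^\circ\|.
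\end{multline*}
\end{lemma}

\textbf{Proof.} Let $\bar z=\alpha\tilde x+(1-\alpha)z$. Then $x^+-\tilde x=\alpha(z^+-\bar z)$. Smoothness and strong convexity at $\tilde x$ give
\[
F(x^+)\le(1-\alpha)F(x)+\alpha F(x^\circ)-\frac{\alpha\mu}2\|\tilde x-x^\circ\|^2+\alpha\la\nabla F(\tilde x),z^+-x^\circ\ra+\frac L2\|x^+-\tilde x\|^2.
\]
The optimality condition for the projection gives
\[
\alpha\la d,z^+-x^\circ\ra\le\frac\mu2\big(\|\bar z-x^\circ\|^2-\|z^+-x^\circ\|^2-\|z^+-\bar z\|^2\big).
\]
Combine these with $\|\bar z-x^\circ\|^2\le\alpha\|\tilde x-x^\circ\|^2+(1-\alpha)\|z-x^\circ\|^2$ and $\frac\mu2\|z^+-\bar z\|^2\ge L\|x^+-\tilde x\|^2$. \EndProof

\begin{lemma}\label{lgauss}
Let $\nabla W$ be $\ell$-Lipschitz with $\ell\le1$, and let $s\in(0,1]$. Put $S=S_s(W,w)$ and $Y_r=w+\sqrt{s-r}\,\zeta$ for $0\le r\le s$.
\begin{itemize}
\item[(a)] $\|g_s(W,w)\|\le S$. The maps $S_s(W,\cdot)$ and $g_s(W,\cdot)$ are $\ell$-Lipschitz.
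\item[(b)] $\|W(Y_0)-P_sW(w)\|_{L_p}\le C(\sqrt p\,S+p)$ for $p\ge2$.
\item[(c)] $\|S_r(W,Y_r)\|_{L_2}\le S$ and $\|S_{s/2}(W,Y_{s/2})\|_{L_2}\ge S/\sqrt2$.
\item[(d)] With $r_i=2^{-i}s$, we have $S^2\le\sum_{i=1}^J\|g_{r_i}(W,Y_{r_i})\|_{L_2}^2+2^{-J}\|\nabla W\|^2_\infty$.
\end{itemize}
\end{lemma}

\textbf{Proof.} Let $Z_t$ be a standard Brownian motion in $\R^n$ and $G_t=\nabla P_{s-t}W(w+Z_t)$. Then $G_t$ is a martingale, and It\^o's formula gives
\[
W(w+Z_s)-P_sW(w)=\int_0^s\la G_t,dZ_t\ra .
\]
Hence $e(r)=\EE\|G_{s-r}\|^2$ is nonincreasing, and
\[
\|S_r(W,Y_r)\|^2_{L_2}=\int_0^re(r')\,dr',\qquad\|g_r(W,Y_r)\|^2_{L_2}=r\,e(r).
\]
This gives (c) and the first claim of (a). For (d), the integral of $e$ over $[r_i,2r_i]$ is at most $r_ie(r_i)$, and the integral over $[0,r_J]$ is at most $2^{-J}\|\nabla W\|_\infty^2$.

The map $g_s(W,\cdot)$ is $\ell$-Lipschitz because $\nabla W$ is. The function $\zeta\mapsto W(w+\sqrt s\zeta)-W(w'+\sqrt s\zeta)$ is $\ell\|w-w'\|$-Lipschitz, so the Poincar\'e inequality gives the claim for $S_s(W,\cdot)$.

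For (b), Gaussian concentration gives $\|G_t\|_{L_p}\le\|G_t\|_{L_2}+C\sqrt p$. The Burkholder--Davis--Gundy inequality holds with constant $C\sqrt p$ for continuous martingales \cite{davis}. With Minkowski's inequality, it bounds the left side of (b) by
\[
C\sqrt p\,\Big(\int_0^s\|G_t\|_{L_p}^2dt\Big)^{1/2}\le C\sqrt p\,(S+C\sqrt p).
\]
\EndProof

\section{Proof of Lemma \ref{l1}}

The function $q$ is odd, $\EE[\zeta q(\zeta)]=g_s(W,w)$, and
\[
\|q(\zeta)\|_{L_p}\le\|W(w+\sqrt s\zeta)-P_sW(w)\|_{L_p}.
\]
By Bessel's inequality, $\|\EE[\zeta F(\zeta)]\|\le\|F(\zeta)\|_{L_2}$ for every $F$.

\textbf{Proof of (i).} Fix the pilot. We have $v=\eta\EE[\zeta\bar q(\zeta)]$, so $\|v\|\le\eta\min\{S,a\}\le\min\{\eta S,\sqrt k\}$.

Let $b=\eta\bar q/\sqrt k$ and $v_0=v/\sqrt k$. Then $|b|\le0.01$ and $\|v_0\|\le0.01$. Since $b$ is odd, $\epsilon_i\zeta_i$ has density $1+b$ with respect to the standard Gaussian measure. The centred vector $\epsilon_i\zeta_i-v_0$ has density
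\[
1+\chi(z)=\big(1+b(z+v_0)\big)\exp\big(-\la v_0,z\ra-\|v_0\|^2/2\big).
\]
The function $\chi$ is orthogonal to constants and to linear functions. Also $\|\chi\|_{L_2}^2\le1.01^2\exp(10^{-4})-1$, so $\|\chi\|_{L_2}\le1/(2e)$.

Let $Z_1,\dots,Z_k$ be independent standard Gaussian vectors and $\bar Z=k^{-1/2}\sum_iZ_i$. The density of $\xi-v$ with respect to the Gaussian measure, evaluated at $\bar Z$, is
\[
\EE\Big[\prod_{i\le k}(1+\chi(Z_i))\,\Big|\,\bar Z\Big]=\sum_{I\subset\{1,\dots,k\}}\EE\Big[\prod_{i\in I}\chi(Z_i)\,\Big|\,\bar Z\Big].
\]
Let $|I|=l\ge1$. The product over $I$ has norm $\|\chi\|_{L_2}^l$, and its Hermite expansion contains only degrees at least $2l$. We may first condition on $\bar Z_I=l^{-1/2}\sum_{i\in I}Z_i$, since $(Z_i)_{i\in I}$ and $\bar Z$ are independent given $\bar Z_I$. This preserves degrees and does not increase the norm. The correlation between $\bar Z_I$ and $\bar Z$ is $\sqrt{l/k}$, so conditioning on $\bar Z$ then multiplies the component of degree $j$ by $(l/k)^{j/2}$. Hence the density has $L_2$ norm at most
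\[
1+\sum_{l\ge1}\binom kl\Big(\frac lk\Big)^l\|\chi\|_{L_2}^l\le\sum_{l\ge0}\big(e\|\chi\|_{L_2}\big)^l\le2.
\]
The Cauchy--Schwarz inequality completes the proof of (i).

\textbf{Proof of (ii).} Except with probability $(1-B^{-5})^{B^6}\le e^{-B}$, some pilot value reaches the upper $B^{-5}$-quantile of $|q(\zeta)|$. Then $\PP(|q(\zeta)|>a\mid\mathrm{pilot})\le B^{-5}$. By H\"older's inequality and Lemma~\ref{lgauss}(b),
\[
\|v-\eta g_s(W,w)\|\le\eta\|q-\bar q\|_{L_2}\le\eta\|q\|_{L_4}B^{-5/4}\le\eta(S+1)/B.
\]
Next apply Lemma~\ref{lgauss}(b) with $p=2B$ and Markov's inequality. Except with probability $B^6e^{-2B}\le e^{-B}$, we have $a\le CB(S+1)$. The number of evaluations is then $2(B^6+k)\le\frac12B^7(S^2+1)$. \EndProof

\section{Proof of Lemma \ref{l2}}

Let $\mathcal W=\{W_{x,x'}:x,x'\in\X\}$ and $u=mB$. By Assumption 3 and \eqref{par}, the gradient of each $W_{x,x'}$ is $B^{-2}$-Lipschitz, and
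\begin{equation}\label{Wlip}
\|\nabla W_{x,x'}\|_\infty^2\le\frac{L\|x-x'\|^2}{2B^2\theta}\le2^J.
\end{equation}
The set $\X$ has a $\sqrt{\theta/(nL)}$-net with at most $(1+2\cdot2^{J/2})^m$ points. So there is $\mathcal N\subset\mathcal W$ with $|\mathcal N|\le e^u$ such that every $W\in\mathcal W$ differs from an element of $\mathcal N$ by an $n^{-1/2}$-Lipschitz function.

\textbf{Step 1: typical points.} Let $0\le r<s\le1$, $p\in\R^n$ and $Y=p+\sqrt{s-r}\,\zeta$. Call a point $w'$ \emph{$(p,s,r)$-typical} if $\|w'-p\|\le\sqrt n+C\sqrt u$ and, for all $W\in\mathcal W$,
\begin{align}
&P_rW(w')\ge P_sW(p)-C\sqrt u\,S_s(W,p)-Cu,\label{T1}\\
&\big|S_r(W,w')-\|S_r(W,Y)\|_{L_2}\big|\le C\sqrt u,\label{T2}\\
&\|g_r(W,w')\|\ge\|g_r(W,Y)\|_{L_2}-C\sqrt u.\label{T3}
\end{align}
We claim that, for a suitable $C$, the point $Y$ is typical with probability at least $1-e^{-2u}$.

For a fixed $W$, each condition fails with probability at most $e^{-4u}$. For \eqref{T1}, this follows from Lemma~\ref{lgauss}(b) with exponent $4u$, the conditional Jensen inequality and Markov's inequality. The other conditions follow from Gaussian concentration and Lemma~\ref{lgauss}(a), since the mean and the $L_2$ norm of a nonnegative $1$-Lipschitz function of $\zeta$ differ by at most $1$. Take a union bound over $\mathcal N$. If $W'$ is $n^{-1/2}$-Lipschitz, then $S_r(W',\cdot)$, $S_s(W',\cdot)$ and $\|g_r(W',\cdot)\|$ are at most $1$, and
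\[
|P_rW'(w')-P_sW'(p)|\le n^{-1/2}(\|w'-p\|+\sqrt n)\le C\sqrt u.
\]
So the conditions extend from $\mathcal N$ to $\mathcal W$ with a larger $C$. This proves the claim.

Call a run of the tracker \emph{good} if the following holds in every branch of every node. Here $v$ denotes the conditional mean of the relevant call to ${\tt Sign}$.
\begin{itemize}
\item The point $w_i$ is $(w,s,r)$-typical, and every call satisfies Lemma~\ref{l1}(ii).
\item If $h=0$, the point $w_i+\sqrt r\,\xi$ is $(w_i+\sqrt r\,v,r,0)$-typical.
\item If $h>0$, each point $w_i+\sqrt{r/2}\,\xi$ is $(w_i+\sqrt{r/2}\,v,r,r/2)$-typical.
\end{itemize}
Given the past, each requirement fails with probability at most $2e^{-B}$, by the claim and Lemma~\ref{l1}. There are at most $(H+1)TB$ branches, each with at most $2B+1$ requirements. So a run is good except with probability $B^{H+3}e^{-B}$. Typicality covers all of $\mathcal W$ at once, so it applies to functions that the opponent chooses later.

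\textbf{Step 2: the invariant.} Fix a good run. Consider ${\tt Node}(I,h,w,s)$ with $I=\{t',\dots,t''-1\}$. Put $W=W_{x_{t'},x_{t''}}$ and $S=S_s(W,w)$. Let $Q$ be the number of values of $f$ used by the node and its descendants. For $t\in I$, average $W_{x_t,x_{t+1}}(w')$ over the points $\bar y+\rho w'$ that they play in round $t$. Let $\Gamma$ be the sum of these averages over $t\in I$. Finally, put
\[
\ell_t=\|\nabla W_{\tilde x_t,x_{t+1}}\|_\infty,\qquad E=\sum_{t\in I}(u+\ell_t^2).
\]
We prove by induction on $h$ that
\begin{equation}\label{inv}
\Gamma\ge P_sW(w)+c_h\big(S^2+Q/B^9\big)-E/c_h.
\end{equation}

Write $\Gamma=\frac1J\sum_i\Gamma^{(i)}$ and $Q=\sum_iQ^{(i)}$ according to the branches. Put $r_i=2^{-i}s$ and $g^{(i)}=g_{r_i}(W,w_i)$. Typicality of the points $w_i$, Lemma~\ref{lgauss}(c),(d) and \eqref{Wlip} give
\begin{gather}
P_{r_i}W(w_i)\ge P_sW(w)-C\sqrt u\,S-Cu,\qquad S_{r_i}(W,w_i)\le S+C\sqrt u,\label{sp1}\\
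\sum_i\|g^{(i)}\|^2\ge S^2/2-CJu.\label{sp2}
\end{gather}

\textbf{Step 3: the case $h=0$.} Let $I=\{t\}$ and $\tilde W=W_{x_t,\tilde x_t}$. Fix a branch and write $r=r_i$. The function $W-\tilde W$ is $\ell_t$-Lipschitz. By \eqref{sp1}, the number $\bar S=S+\ell_t+C\sqrt u$ bounds both $S_r(W,w_i)$ and $1+S_r(\tilde W,w_i)$. Lemma~\ref{l1} gives
\[
\|v\|\le\bar S,\qquad\|v-g^{(i)}\|\le\ell_t+\bar S/B,\qquad Q^{(i)}\le B^7\bar S^2.
\]
Let $p=w_i+\sqrt r\,v$. Then $S_r(W,p)\le2\bar S$ by Lemma~\ref{lgauss}(a). By \eqref{T1} and the smoothness of $P_rW$,
\[
\Gamma^{(i)}\ge P_rW(p)-C\sqrt u\,\bar S\ge P_rW(w_i)+\la g^{(i)},v\ra-\bar S^2/B^2-C\sqrt u\,\bar S.
\]
Moreover,
\[
\la g^{(i)},v\ra\ge\tfrac12\|g^{(i)}\|^2-\tfrac12\|v-g^{(i)}\|^2\ge\tfrac12\|g^{(i)}\|^2-\ell_t^2-\bar S^2/B^2.
\]
Average over $i$, and use \eqref{sp1}, \eqref{sp2}, $B\ge C_0J$ and Young's inequality:
\[
\Gamma\ge P_sW(w)+\frac{S^2}{4J}-\frac{6S^2}{B^2}-C\sqrt u\,S-CE\ge P_sW(w)+\frac{S^2}{8J}-CJE.
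\]
Also $Q\le JB^7\bar S^2\le B^9(S^2+E)$. As $c_0=1/(C_0J)$, this proves \eqref{inv} when $C_0$ is large.

\textbf{Step 4: the case $h>0$.} Fix a branch and write $r=r_i$, $c=c_{h-1}$ and $\eta=c/256$. Let $W_j,\Gamma_j,Q_{(j)},E_j$ be the quantities of Step 2 for its $j$-th child, so that $W=\sum_jW_j$ and $E=\sum_jE_j$. Put
\[
a_j=g_r(W_j,w_i),\qquad\sigma_j=S_r(W_j,w_i),\qquad V=\sum_j\sigma_j^2 .
\]
Then $\|a_j\|\le\sigma_j$ and $\sum_j\sigma_j\le\sqrt{BV}$. The $j$-th call to ${\tt Sign}$ is made for $W_1+\dots+W_{j-1}$, whose standard deviation is at most $\sqrt{BV}$. By Lemma~\ref{l1}, its mean $v_j$ satisfies
\begin{equation}\label{vj}
\|v_j\|\le\eta\sqrt{BV},\qquad\Big\|v_j-\eta\sum_{l<j}a_l\Big\|\le\eta\,\frac{\sqrt{BV}+1}B,
\end{equation}
and
\begin{equation}\label{cost}
Q^{(i)}\le\sum_jQ_{(j)}+B^9(V+1).
\end{equation}

Let $p_j=w_i+\sqrt{r/2}\,v_j$ and $\sigma_j'=S_r(W_j,p_j)$. By Lemma~\ref{lgauss}(a) and \eqref{vj}, $\sum_j(\sigma'_j-\sigma_j)^2\le V/B^2$. Hence $\sum_j\sigma_j'^2\ge V/4$.

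The centre $w'_j$ of the $j$-th child is $(p_j,r,r/2)$-typical. So \eqref{T2} and Lemma~\ref{lgauss}(c) give $S_{r/2}(W_j,w_j')^2\ge\sigma_j'^2/4-Cu$. By \eqref{T1} and Young's inequality, $P_{r/2}W_j(w_j')\ge P_rW_j(p_j)-c\sigma_j'^2/8-Cu/c$. Insert both bounds into \eqref{inv} for the children and sum, using $E_j\ge u$:
\begin{equation}\label{kids}
\Gamma^{(i)}=\sum_j\Gamma_j\ge\sum_jP_rW_j(p_j)+\frac{cV}{32}+\frac c{B^9}\sum_jQ_{(j)}-\frac{CE}c .
\end{equation}

By smoothness, $P_rW_j(p_j)\ge P_rW_j(w_i)+\la a_j,v_j\ra/\sqrt2-\|v_j\|^2/B^2$. Since $\sum_ja_j=g^{(i)}$,
\[
\sum_j\Big\la a_j,\sum_{l<j}a_l\Big\ra=\frac12\|g^{(i)}\|^2-\frac12\sum_j\|a_j\|^2\ge\frac12\|g^{(i)}\|^2-\frac V2 .
\]
By \eqref{vj}, replacing $\eta\sum_{l<j}a_l$ by $v_j$ changes the sum of inner products by at most $\eta(2V+1)$. Also $\sum_j\|v_j\|^2/B^2\le\eta V$. Therefore
\[
\sum_jP_rW_j(p_j)\ge P_rW(w_i)+\frac\eta3\|g^{(i)}\|^2-3\eta V-1.
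\]
Substitute this into \eqref{kids}. The remaining coefficient of $V$ is at least $c/64$, so \eqref{cost} gives
\[
\Gamma^{(i)}\ge P_rW(w_i)+\frac c{768}\Big(\|g^{(i)}\|^2+\frac{Q^{(i)}}{B^9}\Big)-\frac{CE}c .
\]
Average over $i$, and use \eqref{sp1}, \eqref{sp2} and Young's inequality:
\[
\Gamma\ge P_sW(w)+\frac c{3072J}\Big(S^2+\frac Q{B^9}\Big)-\frac{CJE}c .
\]
As $c_h=c/(C_0J)$, this proves \eqref{inv} when $C_0$ is large.

\textbf{Step 5: the root.} At the root we have $w=0$, $s=1$ and $c_H\ge1/B$. Smoothness gives
\[
P_1W(0)\ge W(0)-\frac n{2B^2},\qquad S\ge\|\nabla P_1W(0)\|\ge\|\nabla W(0)\|-\frac{\sqrt n}{B^2}.
\]
So $S^2\ge\frac12\|\nabla W(0)\|^2-n/B^4$. Furthermore, $\theta\Gamma=\sum_t[f_t(x_{t+1})-f_t(x_t)]$ and
\[
\theta\|\nabla W(0)\|^2=\frac{\|\nabla_yf(x_T,\bar y)-\nabla_yf(x_0,\bar y)\|^2}{2B^2L}.
\]
By \eqref{Wlip}, $\theta BE\le\theta B^2mT+\frac L2\sum_t\|x_{t+1}-\tilde x_t\|^2$. Multiplying \eqref{inv} by $\theta$ now gives \eqref{gain} for $t=T$.

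For $t<T$, consider the opponent who acts as before in rounds $l<t$ and then sets $\tilde x_l=x_{l+1}=x_t$. With the same random seed, the two runs agree before round $t$. The modified run uses at least $Q_t$ values in total. If it is good, then \eqref{gain} at time $T$ for the modified run implies \eqref{gain} at time $t$ for the original run. All these runs are good except with probability $(T+1)B^{H+3}e^{-B}$. This is at most $e^{-B/2}$, because $T\le B^H$, $H\le\log B$ and $B\ge C_0$.

Finally, let $\bar y+\rho w'$ be played in round $t$. Each of the $H+1$ nodes above this point contributes two typical displacements and one mean shift. The shift has norm at most $\sqrt k\le\sqrt{Q_{t+1}}$. Hence
\[
\|w'\|^2\le(H+1)^2\big(2\sqrt n+C\sqrt{mB}+\sqrt{Q_{t+1}}\big)^2\le2B^2(n+m+Q_{t+1}),
\]
which is \eqref{rad}. \EndProof

\section{Proof of Lemma \ref{l3}}

We work on the event of Lemma~\ref{l2}. Put
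\[
G_t=\nabla_y\Psi(x_t,\bar y),\qquad\Phi_t=\Phi(x_t,z_t),\qquad\cE_t=\frac{\|G_t\|^2}{2\lambda}+\frac{\theta Q_t}{B^{10}}.
\]
The function $\Psi(x,\cdot)$ is $\lambda$-strongly concave and $2\lambda$-smooth. In particular,
\begin{equation}\label{PL}
0\le\phi(x)-\Psi(x,y)\le\|\nabla_y\Psi(x,y)\|^2/(2\lambda).
\end{equation}
The gradient term in \eqref{gain} equals $2\|G_t-G_0\|^2/\lambda$. It is at least $\|G_t\|^2/\lambda-2\theta$, because $\|G_0\|^2\le\lambda\theta$. By \eqref{PL}, the left side of \eqref{gain} is therefore at least
\begin{equation}\label{low}
\phi(x_t)-\phi(x_0)+\cE_t-\theta B^2(n+mT)-2\theta.
\end{equation}

Let $y$ be played in round $l$. Using $\Psi(x^\circ,y)\le\phi(x^\circ)$ and \eqref{PL}, we get
\[
f(x^\circ,y)-f(x_l,y)\le\phi(x^\circ)-\phi(x_l)+\|G_l\|^2/\lambda+4\lambda\|y-\bar y\|^2.
\]
By \eqref{rad}, the last two terms sum to at most $2\cE_l+32B^{13}\cE_{l+1}+32B^3\theta(n+m)$. Average over $y$, and apply Lemma~\ref{lstep} to $f_l$:
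\begin{multline*}
f_l(x_{l+1})-f_l(x_l)+\frac L2\|x_{l+1}-\tilde x_l\|^2+\frac{\mu_x}2\big(\|z_{l+1}-x^\circ\|^2-\|z_l-x^\circ\|^2\big)\\
\le-\alpha\Phi_l+\alpha\big(2\cE_l+32B^{13}\cE_{l+1}+32B^3\theta(n+m)+\theta\big).
\end{multline*}
Sum over $l<t$ and compare with \eqref{low}. Let $\bar\cE=\frac1{T+1}\sum_{l=0}^T\cE_l$. As $\alpha=B^{-14}/T$, the terms with $\cE_l$ and $\cE_{l+1}$ contribute at most $68\bar\cE/B\le\bar\cE/2$. The remaining error terms contribute at most $2\theta B^2(n+mT)=\beta\Delta/8$. So for all $0\le t\le T$,
\begin{equation}\label{pref}
\Phi_t+\alpha\sum_{l<t}\Phi_l+\cE_t\le(1+\beta/8)\Delta+\bar\cE/2.
\end{equation}
Averaging over $t$ gives
\[
\frac1{T+1}\sum_{t=0}^T\big(1+\alpha(T-t)\big)\Phi_t+\frac{\bar\cE}2\le(1+\beta/8)\Delta.
\]
The mean of the weights $1+\alpha(T-t)$ is $1+\beta/2$, and $\Phi$ is convex. Hence the output satisfies
\[
\Phi\le\frac{1+\beta/8}{1+\beta/2}\,\Delta\le(1-\beta/4)\Delta.
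\]
Also $\bar\cE/2\le2\Delta$, so \eqref{pref} gives $\cE_T\le4\Delta$. Thus $Q_T\le4B^{10}\Delta/\theta=64B^{26}(n+mT)$. \EndProof

\section{Proof of Theorem \ref{t1}}

Rescale so that $L=R=1$. For a large absolute constant $C_1$, choose
\[
H=1+\Big\lfloor\sqrt{\log\kappa_x/\log\Lambda}\Big\rfloor,\quad J=\lceil C_1\Lambda^2\rceil,\quad B=\big\lceil\max\{(C_0J)^{H+1},T^{1/H}\}\big\rceil .
\]
Then $\log B=O(\log\Lambda+\sqrt{\log\kappa_x\log\Lambda})$. So any fixed power of $B$ is at most $\omega(\kappa_x,\Lambda)$, for a suitable constant in Definition 2. Call a quantity \emph{polynomial} if it is at most $(Be^\Lambda)^{C}$ with $C$ independent of $C_1$. Polynomial accuracy means an error of at most the inverse of a prescribed polynomial quantity. If $C_1$ is large, the binary logarithm of each polynomial quantity below is at most $J$.

\textbf{The outer loop.} The function $y\mapsto-\min_{x\in\X}f(x,y)$ is $\mu_y$-strongly convex. Its Moreau envelope with parameter $\lambda$ is $\lambda$-smooth and $(\mu_y/2)$-strongly convex, and has minimizer $y^*$. The gradient of the envelope at $y_0$ is $\lambda(y_0-y^\circ)$. Strong concavity gives $\|y^*\|\le R_y:=(M+1)/\mu_y$.

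Apply the steps \eqref{step} to the envelope on the ball of radius $R_y$. Start from $0$, with $\mu=\mu_y/2$ and $\alpha=\sqrt{\mu_y/(4\lambda)}$. Consider the suboptimality of the first iterate plus $\mu/2$ times the squared distance from the second iterate to $y^*$. This potential is initially at most $\lambda R_y^2$. By Lemma~\ref{lstep}, after $N$ steps with gradient errors at most $\iota$, it is at most $(1-\alpha)^N\lambda R_y^2+2\iota R_y$. Hence $B^{O(1)}\sqrt{\kappa_y}$ steps give $y^*$ to polynomial accuracy, provided that each $y^\circ$ is found to polynomial accuracy.

\textbf{One proximal problem.} Let $\|y_0\|\le R_y$, and let $y(x)$ maximize $\Psi(x,\cdot)$. It is the fixed point of the map $y\mapsto y_0+\nabla_yf(x,y)/\lambda$, which contracts by a factor $1/\lambda\le1/2$. So $y(\cdot)$ is $1$-Lipschitz and has polynomial norm on $\X$. The Full coordinates oracle gives $y(x)$ to polynomial accuracy with $O(Jn)$ values. This also supplies the point $\bar y$ in Algorithm~\ref{alg2}.

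We have $\Phi(0,0)\le f(0,y(0))-f(x^\circ,y(0))+1\le M+2+\|y(0)\|$, which has a known polynomial bound $\Delta$. Run Algorithm~\ref{alg2} repeatedly from $(0,0)$, and multiply $\Delta$ by $1-\beta/4$ after each run. By Lemma~\ref{l3}, after $O(B^{14}J)$ runs the iterate $z$ approximates $x^\circ$ to polynomial accuracy. Then $y(z)$ approximates $y^\circ=y(x^\circ)$ to the same accuracy. We stop as soon as $\Delta$ guarantees this. Thus $n/\theta$ is polynomial in every run, and \eqref{par} holds. Each run uses $64B^{26}(n+mT)$ values at most for the tracker, $B(m+1)T$ at most for the gradients $\nabla f_t$, and $O(Jn)$ for $\bar y$.

\textbf{The total.} So far we have used $B^{O(1)}\sqrt{\kappa_y}\,(n+m\sqrt{\kappa_x})$ values and found an approximation $\hat y$ of $y^*$. The minimizer of $f(\cdot,\hat y)$ on $\X$ is within $\kappa_x\|\hat y-y^*\|$ of $x^*$. By Lemma~\ref{lstep}, it is found to polynomial accuracy with $O(Jm\sqrt{\kappa_x})$ further values.

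The number of runs of Algorithm~\ref{alg2} is polynomial. So the probability that one of them fails is at most $2^Je^{-B/2}\le e^{-\Lambda}\le\delta$. The method stops with an arbitrary feasible output if it is about to exceed the stated budget. This can happen only after a failure. \EndProof

\section{Proof of Theorem \ref{t2}}

Rescale so that $L=R=1$. Put $\mu=\varepsilon/4$ and $\iota=\varepsilon/(20(M+3))$. For $\nu\in[\mu,M+1]$, let $z_\nu=(x_\nu,y_\nu)$ be the saddle point on $\X\times\R^n$ of
\[
f_\nu(x,y)=f(x,y)+\frac\mu2\|x\|^2-\frac\nu2\|y\|^2.
\]
After the substitution $y=y'/\sqrt{\max\{1,\nu\}}$, this function is $2$-smooth, $\mu$-strongly convex and $\mu$-strongly concave. So Theorem~\ref{t1} with $\kappa_x=\kappa_y=8\kappa$ finds $(\hat x,\hat y)$ within $\iota$ of $z_\nu$.

From $\nu y_\nu=\nabla_yf(z_\nu)$ and concavity we get $\|y_\nu\|\le(M+1)/\nu$. Strong monotonicity then gives
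\[
\|z_\nu-z_{\nu'}\|\le|\nu-\nu'|\,\|y_{\nu'}\|/\mu\le|\nu-\nu'|(M+1)/\mu^2.
\]

First try $\nu=\mu$, and stop if $\|\hat y\|\le1+2\iota$. Otherwise $\|y_\mu\|>1\ge\|y_{M+1}\|$, and we bisect $[\mu,M+1]$. At a midpoint $\nu$, stop if $|\|\hat y\|-1|\le2\iota$. If not, the sign of $\|y_\nu\|-1$ is known, and we keep the half on which the sign changes. The search stops at the latest when the interval has length $\iota\mu^2/(M+1)$. This takes $O(\Lambda)$ calls to Theorem~\ref{t1}, each made with failure probability $\delta/(C\Lambda)$.

At the end, either $\nu=\mu$ or $\|y_\nu\|\ge1-3\iota$. For $x\in\X$ and $y\in\Y$, the inequality $f_\nu(x_\nu,y)\le f_\nu(x,y_\nu)$ gives
\[
f(x_\nu,y)-f(x,y_\nu)\le\frac\mu2+\frac\nu2\big(1-\|y_\nu\|^2\big)\le\mu+3\iota(M+1).
\]
Output $\hat x$ and the projection of $\hat y$ onto $\Y$. This pair is within $3\iota$ of $z_\nu$, and $f$ is $(M+3)$-Lipschitz on the ball of radius $3$. Hence $\varepsilon_{sad}\le\mu+9\iota(M+3)\le\varepsilon$. \EndProof

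\section{Proof of Theorem \ref{t3}}

The notation of this appendix is independent of the earlier ones, and $i$ is the imaginary unit. Rescale so that $R=1$ and $L=3$, so that $\varepsilon=3/\kappa$. Let $d=\min\{m,n\}$. Our objective depends only on the first $d$ coordinates of each variable, so we may assume $m=n=d$. Put $\delta=40\varepsilon$. For large $\kappa_0$ we have $\delta\le1/2$, and $d\ge\delta^{-16}$. Let $N$ be the complexity of the method. We may assume $N\le d/\delta$.

\textbf{Step 1: the instance.} Let $\sigma^2=2/(d+1)$. Let $A$ be $\sigma$ times a standard Gaussian vector in the space of symmetric $d\times d$ matrices, with the Frobenius inner product. Every orthonormal basis $(E_j)$ of this space satisfies
\begin{equation}\label{basis}
\sigma^2\sum_jE_j^2=I.
\end{equation}
Let $b=\sqrt{\delta/8}\,e_1$.

We use two standard facts about this Wigner matrix \cite{bgk}. As $d\to\infty$, $\|A\|\to2$ in probability. By the local semicircle law,
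\[
e_1^\top(A-isI)^{-1}e_1-\tfrac i2\big(\sqrt{s^2+4}-s\big)\to0
\]
in probability, uniformly over $s\in[d^{-1/2},1]$. Now
\[
\min_{x\in\R^d}\big\{\|Ax-b\|^2+s^2\|x\|^2\big\}=\frac{\delta s}8\,\mathrm{Im}\,e_1^\top(A-isI)^{-1}e_1.
\]
So for large $\kappa_0$, with probability at least $0.99$, we have $\|A\|\le3$ and this minimum lies in $[\delta s/16,\delta s/4]$ for both $s=\delta$ and $s=\delta/32$. The first choice gives a point $x'$ with $\|x'\|\le1/2$ and $\|Ax'-b\|\le\delta/2$. The second gives $\|Ax-b\|\ge\delta/32>\varepsilon$ whenever $\|x\|\le1$.

The gap of the output is $\|A\hat x-b\|+\|A\hat y\|+\la b,\hat y\ra$. If it is at most $\varepsilon$, then
\[
\|A\hat y\|<-\la b,\hat y\ra=\la Ax'-b,\hat y\ra-\la x',A\hat y\ra\le\frac\delta2\|\hat y\|+\frac12\|A\hat y\|.
\]
Consequently,
\begin{equation}\label{null}
\PP\big(\|A\hat y\|<\delta\|\hat y\|\big)\ge0.6.
\end{equation}

\textbf{Step 2: the measurements.} Each query is a linear measurement of $A$. After the method stops, we add $d$ measurements that reveal $A\hat y$. We orthonormalize the measurements, replace redundant ones by new directions, and pad the sequence. This gives orthonormal symmetric matrices $E_1,\dots,E_{N'}$, where $N'\in[N+d,N+2d]$ is a multiple of $\tau=\lceil\sqrt d\rceil$. Each $E_j$ is determined by the seed and the earlier answers. Given these, $\xi_j=\la A,E_j\ra/\sigma$ is standard normal. Put
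\[
\bar A_j=\sigma\sum_{l\le j}\xi_lE_l,\qquad\Sigma_j=\sigma^2\sum_{l\le j}E_l^2,\qquad t=\sigma^2N'.
\]
Then $0\preceq\Sigma_j\preceq I$ by \eqref{basis}, and $\EE\|\bar A_j\|_F^2=\tr\Sigma_j\le t$. Also $1\le t\le2N/d+4\le4/\delta$.

Let $r=\sqrt{1-\delta}$, and define
\[
D_j=I-r^2\Sigma_j,\quad P_j=I+r^2\Sigma_j,\quad G_j=(D_j-ir\bar A_j)^{-1},\quad\Theta_j=\tr(G_jP_j)-d.
\]
Since $D_j\succeq\delta I$, we have $\|G_j\|\le1/\delta$.

In the rest of this step we omit the index $j=N'$. The real part of $G$ is the positive definite matrix
\[
X=G^*DG=(D+r^2\bar AD^{-1}\bar A)^{-1}.
\]
Every symmetric $E$ orthogonal to all the $E_j$ satisfies $E\hat y=0$. So $\bar A\hat y=A\hat y$, and $\Sigma\hat y=\hat y$ by \eqref{basis}. On the event \eqref{null}, we have $\hat y\ne0$ and $\hat y^\top X^{-1}\hat y\le2\delta\|\hat y\|^2$. Hence
\begin{equation}\label{Xlow}
\EE\|X\|\ge0.3/\delta.
\end{equation}

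At most $2t$ eigenvalues of $\Sigma$ exceed $1/2$. So $X^{-1}\preceq I+2\bar A^2+Y$ for some $Y\succeq0$ of rank at most $2t$. Let $Z=I-(I+2\bar A^2+Y)^{-1}\succeq0$. Adding $Y$ changes the inverse by a matrix of rank at most $2t$ and norm at most $1$, so $\tr Z\le2\|\bar A\|_F^2+2t$. The matrix $X-I+Z$ is positive semidefinite, and $\tr(X-I)\le\mathrm{Re}\,\Theta$. Therefore $\|X\|-1\le\tr(X-I+Z)\le\mathrm{Re}\,\Theta+\tr Z$, and
\begin{equation}\label{Xup}
\EE\|X\|\le|\EE\Theta|+5t.
\end{equation}

\textbf{Step 3: the drift of $\Theta$.} We show that $|\EE\Theta_{N'}|\le Ct$. Write $G=G_{j-1}$, $P=P_{j-1}$ and $E=E_j$, and put
\[
K=G-I,\qquad K'=GPG-I.
\]
We have $G_j^{-1}=G^{-1}-U$ with $U=ir\sigma\xi_jE+r^2\sigma^2E^2$. Hence
\[
G_j=G+GUG+(GU)^2G+(GU)^3G_j.
\]
Given the past, the mean of $G_j$ is therefore $G-r^2\sigma^2GEKEG$, up to an error of trace norm at most $C\sigma^3\delta^{-4}$. The matrix $P_j=P+r^2\sigma^2E^2$ is determined by the past, and $\tr(GE^2)=1+\tr(EKE)$. So
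\begin{equation}\label{drift}
\EE[\Theta_j-\Theta_{j-1}\mid\text{past}]=r^2\sigma^2\big(1-\tr(K'EKE)\big)+O(\sigma^3\delta^{-4}).
\end{equation}

To bound the traces, cut the sequence into blocks of length $\tau$. First freeze $K$ and $K'$ at their values at the start of a block. The numbers $\tr(K'E_jKE_j)$ are then diagonal entries of the operator $E\mapsto K'EK$ in an orthonormal system. This operator has Hilbert--Schmidt norm $\|K'\|_F\|K\|_F$. So the sum of their absolute values over the block is at most $\sqrt\tau\,\|K'\|_F\|K\|_F$. At any fixed time, $K=G(r^2\Sigma+ir\bar A)$ and $K'=KPG+PK+r^2\Sigma$. Since $\|\Sigma\|_F^2\le t$, these identities give
\[
\EE\big[\|K'\|_F\|K\|_F\big]\le C\delta^{-3}\,\EE\big(\sqrt t+\|\bar A\|_F\big)^2\le C\delta^{-3}t\le C\delta^{-4}.
\]

Next we bound the error caused by freezing. For a given step, let $\Delta$ be the sum of the Frobenius norms of the changes in $\bar A$ and $\Sigma$ since the start of the block. Then $\EE\Delta\le\sigma\sqrt\tau+\sigma^2\tau\le2\sigma\sqrt\tau$. By the resolvent identity, $K$ has moved by at most $\delta^{-2}\Delta$ and $K'$ by at most $C\delta^{-3}\Delta$ in operator norm. Moreover, $\|K\|\le2/\delta$, $\|K'\|\le3/\delta^2$, and $|\tr(K_1EK_2E)|\le\|K_1\|\|K_2\|$ for all $K_1,K_2$. So freezing changes each trace by at most $C\delta^{-4}\sigma\sqrt\tau$ in expectation.

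The average over $j$ of $\EE|\tr(K'EKE)|$ is thus at most
\[
C\delta^{-4}\big(\tau^{-1/2}+\sigma\sqrt\tau\big)\le C\delta^{-4}d^{-1/4}\le C.
\]
Since $\Theta_0=0$ and $\sigma\delta^{-4}\le C$, summing \eqref{drift} gives $|\EE\Theta_{N'}|\le C\sigma^2N'=Ct$.

\textbf{Step 4: conclusion.} By \eqref{Xlow} and \eqref{Xup}, $0.3/\delta\le Ct\le C(2N/d+4)$. Since $1/\delta=\kappa/120$, we get $N\ge c\,d\kappa$ once $\kappa_0$ is large enough. \EndProof

\end{document}
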